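# Tight lower bounds for truthful norm minimization with private capacities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Auletta, Penna and Persiano showed that the largest cost of one-parameter agents with private capacities can be minimized truthfully. We ask how far this extends to other monotone norms of the costs. We consider deterministic mechanisms, bounded types, and the worst case over all finite sets of solutions.

For three or more agents, exact mechanisms always exist if and only if the norm is a weighted $\ell_p$ norm. For every monotone norm, the best truthful approximation ratio is polynomially related to its distance from these norms. With $n$ agents, the worst ratio lies between $\lfloor\sqrt n\rfloor$ and $\sqrt n$. For symmetric norms and an unbounded number of agents, the ratio *equals* the distance from the nearest $\ell_p$ norm. For instance, it is exactly $k$ for the sum of the $k$ largest costs. This equality already holds for scheduling related machines with restricted assignment.

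# 1 Introduction

In a one-parameter mechanism design problem, each agent privately knows her cost per unit of work. Auletta, Penna and Persiano [APP09] added a second private number, the *capacity*, which limits the work that the agent can accept. They showed that min-max objectives can still be optimized truthfully. The same is true of the total cost, by the Vickrey-Clarke-Groves (VCG) mechanism. One may therefore expect the objectives between the maximum and the sum to be easy as well. The following is a small test case.

**Example 1 (two production lines)** Each of two lines consists of two machines that run one after the other. Machine $i$ belongs to an agent who privately knows its capacity and its time $t_i$ per unit of work. We must choose a plan $x$ from a given list, where plan $x$ gives work $w_i(x)$ to machine $i$. Production ends at time
$$\max\{t_1w_1(x)+t_2w_2(x),\ t_3w_3(x)+t_4w_4(x)\}.$$
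Minimizing the largest of the four costs gives a truthful 2-approximation, and so does minimizing their sum. Both rules ignore how the machines are grouped. We shall see that no truthful rule guarantees a factor below 2 for all lists of plans.

We study the general problem of minimizing a monotone norm $N$ of the agents' costs with a deterministic mechanism. One can always replace $N$ by a nearby weighted $\ell_p$ norm and minimize that instead (Theorem 4). Our lower bounds, taken over all finite sets of solutions, limit how much better any mechanism can do:

- For $n\ge3$ agents, only the weighted $\ell_p$ norms can always be minimized exactly. A family of norms has bounded truthful ratio if and only if it stays at bounded distance from them (Theorem 8).
- For the largest total cost among $g$ teams of $s$ agents, the ratio is exactly $\min\{g,s\}$. When $n$ is a square, the worst ratio over all monotone norms is exactly $\sqrt n$ (Section 3.1).
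- For a symmetric norm and an unbounded number of agents, the ratio is exactly the distance from the nearest $\ell_p$ norm. This holds even without capacities (Section 3.2). With private capacities, it also holds for related machines with restricted assignment (Section 4.1).

The main tool comes from the capacities. An agent can lower her capacity to her current work and then become arbitrarily cheap, and her work will not change. The same observation extends the counterexample to the greedy algorithm in [APP09]. Every truthful greedy-like algorithm with a finite guarantee for a single job loses a factor $n$ in the makespan (Section 4.2).

**Connections with existing work.** Archer and Tardos [AT01] characterized truthfulness for one-parameter agents and gave an exact mechanism for the makespan on related machines. Exact mechanisms for other min-max problems appear in [MS07] and, with private capacities, in [APP09, Theorem 15]. Epstein, Levin and van Stee [ELS13] gave truthful approximation schemes for $\ell_p$ norms on related machines. General symmetric norms were studied, without incentives, by Chakrabarty and Swamy [CS19].

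Negative results for one-parameter agents include a constant lower bound for weighted completion time [AT01], which is not a norm of the agents' costs, and bounds for black-box reductions [CIL12]. We know of no earlier super-constant lower bound, due to truthfulness alone, for a norm of the costs of such agents. For multi-parameter agents, the min-max objective has ratio $n$ on unrelated machines [NR01, CKK23] and in the graph problems of Leucci, Mamageishvili and Penna [LMP18]. As in [LMP18], we arrange that one agent's share identifies the whole solution, and we then lower the agents' costs one at a time.

To recognize the $\ell_p$ norms we use tools from Banach space theory. The exact case rests on a theorem of Bohnenblust [Boh40]. The approximate case is a finite-dimensional form of known characterizations [Zip66, CNS03]. The tensor power argument in Section 3.2 is adapted from Aubrun and Nechita [AN11]. Our contribution is to derive the hypotheses of these arguments from truthfulness, in a form sharp enough to give exact ratios.

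## 1.1 Min-norm problems with private capacities

A *problem* with $n$ agents is a finite set of solutions, where solution $x$ assigns work $w_i(x)\ge0$ to agent $i$. Agent $i$ has a private type $t_i\in(0,1]$ and a private capacity $c_i\in[0,\infty]$. Her cost is $t_iw_i(x)$ if $w_i(x)\le c_i$, and infinite otherwise. The bound on the types keeps payments finite when an agent is indispensable. Our lower bounds remain valid without it.

Each agent bids a type and a capacity. A solution is *feasible* if it respects all reported capacities. An *algorithm* is deterministic and returns a feasible solution whenever there is one. Otherwise it assigns no work. It is *truthful* if there are payments under which bidding the true pair always maximizes each agent's payment minus her cost. We do not restrict its running time.

We write $u\circ v$ for the coordinatewise product, and $u_S$ for the vector obtained from $u$ by setting the entries outside $S$ to zero. A norm $N$ is *monotone* if $N(u)\le N(v)$ whenever $|u_i|\le|v_i|$ for all $i$. The objective is to minimize $N(t\circ w(x))$. An algorithm is *$\alpha$-approximate* if, for all bids that admit a feasible solution, its objective value is at most $\alpha$ times that of the best feasible solution. The least such $\alpha$ is its *ratio*.

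A *weighted $\ell_p$ norm* has the form $\|\lambda\circ u\|_p$, with $p\in[1,\infty]$ and all $\lambda_i>0$.

**Definition 2** *Let $N$ be a monotone norm on $\mathbb R^n$. Its truthful ratio $\rho(N)$ is the infimum of the $\alpha\ge1$ such that every problem with $n$ agents has a truthful $\alpha$-approximate algorithm. Its distance $\Delta(N)$ is the infimum of the $D$ such that some weighted $\ell_p$ norm satisfies*
$$N(u)\le\|\lambda\circ u\|_p\le D\cdot N(u)\qquad\text{for all }u.\tag{1}$$

### 1.1.1 Locking an agent

The lower bounds use only the following case of two-cycle monotonicity [APP09].

**Fact 3** *Suppose that a truthful algorithm returns a solution with work $w$ for an agent who bids $(t,c)$. She changes her bid to $(t',c')$, where $w\le c'\le c$, and gets work $w'$. If $t'<t$ then $w'\ge w$. If $t'>t$ then $w'\le w$.*

PROOF. Both amounts of work respect both capacities. If $P$ and $P'$ are the two payments, then $P-tw\ge P'-tw'$ and $P'-t'w'\ge P-t'w$. Adding these gives $(t-t')(w'-w)\ge0$. □

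In particular, if $t'<t$ and $c'=w$, then $w'=w$. We call this change *locking the agent at type $t'$*.

### 1.1.2 Weighted $\ell_p$ norms and truthfulness

The upper bound follows the arguments of [AT01, APP09]. We include the payments for completeness.

**Theorem 4** *Minimizing a weighted $\ell_p$ norm, with ties broken by a fixed order of the solutions, is truthful. Hence $\rho(N)\le\Delta(N)$ for every monotone norm $N$.*

PROOF. Fix agent $i$ and the other bids, and let $f(t,c)$ be her work when she bids $(t,c)$.

Suppose that $w_i(x)<w_i(y)$ and that $x$ is preferred to $y$ at type $t$. We claim that $x$ is also preferred at every $t'>t$. For $p<\infty$, the $p$-th power of the objective grows more for $y$ than for $x$. For $p=\infty$, either agent $i$ attains the maximum in $x$ at type $t'$, and then $y$ is strictly worse, or the value of $x$ has not changed while that of $y$ has not decreased. This proves the claim, so $f$ is nonincreasing in $t$.

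Lowering the capacity does not change the chosen solution as long as that solution stays feasible. Thus
$$f(t,c)\le\bar c\le c\quad\Longrightarrow\quad f(t,\bar c)=f(t,c).\tag{2}$$
If instead $f(t,c)>\bar c$, then $f(t,c)>f(t,\bar c)$. So $f$ is nondecreasing in $c$.

Pay $tf(t,c)+\int_t^1f(s,c)\,ds$ for the bid $(t,c)$. Let $(t,c)$ be the true pair, and consider a bid $(t',c')$ of finite cost. Then $f(t',c')\le\bar c:=\min\{c,c'\}$. By monotonicity and (2), $f(s,c')=f(s,\bar c)$ for all $s\ge t'$. The utility of this bid is therefore
$$(t'-t)f(t',\bar c)+\int_{t'}^1f(s,\bar c)\,ds\ \le\ \int_t^1f(s,\bar c)\,ds\ \le\ \int_t^1f(s,c)\,ds,$$
and the last quantity is the utility of the true bid.

Finally, under (1), a minimizer of the weighted $\ell_p$ norm is $D$-approximate for $N$. □

# 2 Characterizations for monotone norms

Locking makes a set of agents nearly invisible in the objective. An algorithm must therefore respect any large improvement for the remaining agents, even one that makes the full objective worse. We obtain lower bounds by chaining such improvements.

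**Definition 5 (exchange)** *Let $\alpha\ge1$. A step from a nonnegative vector $u$ to a nonnegative vector $v$ is an $\alpha$-exchange on $S$ if the two vectors agree outside $S$, $u_S\ne0$, and*
$$\alpha N(v_S)\le N(u_S).$$
*A sequence $u^0,\dots,u^L$ is $\alpha$-growing if each step is an $\alpha$-exchange on some set and $N(u^L)>\alpha N(u^0)$.*

**Lemma 6** *If $N$ has an $\alpha$-growing sequence, then $\rho(N)>\alpha$.*

PROOF. Choose $\gamma\in(0,1)$ such that $\gamma^{L+1}N(u^L)>\alpha N(u^0)$. The problem has solutions $0,\dots,L$, and solution $\ell$ has work vector $\gamma^\ell u^\ell$. By avoiding finitely many values of $\gamma$, we ensure that no agent has the same positive work in two solutions. We show that every truthful algorithm has ratio at least $\alpha/\gamma$.

Let all agents bid $(1,\infty)$, and let $\ell$ be the chosen solution. If $\ell=L$, comparison with solution $0$ proves the claim.

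Otherwise, let $S$ be the set of the exchange from $u^\ell$ to $u^{\ell+1}$. One at a time, lock at type $\epsilon$ all agents $i\notin S$ with $u^\ell_i>0$. Each time, the agent keeps her work, and this work identifies the solution. So the algorithm still returns $\ell$.

Solution $\ell+1$ is still feasible, because it gives each locked agent $\gamma$ times her capacity. For the final bids, the ratio is therefore at least
$$\frac{\gamma^\ell N(u^\ell_S)}{\gamma^{\ell+1}\big(N(u^\ell_S)/\alpha+\epsilon N(u^\ell)\big)}.\tag{3}$$
This tends to $\alpha/\gamma$ as $\epsilon\to0$. □

**Corollary 7** *Let $u,v\ge0$ be supported on the union of disjoint blocks $S_1,\dots,S_m$. If $N(v_{S_j})\le N(u_{S_j})$ for all $j$, then $N(v)\le\rho(N)^2N(u)$.*

PROOF. Let $\alpha=\rho(N)$. Replace $u_{S_j}$ by $v_{S_j}/\alpha$, one block at a time, skipping the blocks where $u$ is zero. These $\alpha$-exchanges lead from $u$ to $v/\alpha$. By Lemma 6, $N(v/\alpha)\le\alpha N(u)$. □

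**Theorem 8** *Let $N$ be a monotone norm on $\mathbb R^n$.*

1. *For $n\ge3$, we have $\rho(N)=1$ if and only if $N$ is a weighted $\ell_p$ norm.*
2. *For every $n$, we have $\rho(N)\le\Delta(N)\le144\,\rho(N)^{32}$.*

PROOF. Theorem 4 gives the "if" direction of part 1 and the first inequality of part 2. The rest uses only the inequality in Corollary 7. This inequality and $\Delta(N)$ are unaffected by rescaling the coordinates, so we may assume that $N(e_i)=1$ for every unit vector $e_i$.

For part 1 we use Bohnenblust's theorem [Boh40] in the following form. Let $N$ be a monotone norm on $\mathbb R^n$ with $n\ge3$ and all $N(e_i)=1$. If there is a function $F$ with $N(u+v)=F(N(u),N(v))$ for all $u,v$ with disjoint supports, then $N$ is an $\ell_p$ norm.

Suppose that $\rho(N)=1$. By Corollary 7, two vectors with equal norms on every block have equal norms. Let $F_{ij}(a,b)=N(ae_i+be_j)$ for $i\ne j$. If $u$ and $v$ have disjoint supports, containing $i$ and $j$ respectively, then
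$$N(u+v)=F_{ij}(N(u),N(v)).$$
For distinct $i,j,h$, the blocks $\{i,h\},\{j\}$ give $F_{ij}=F_{hj}$, and the blocks $\{i\},\{j,h\}$ give $F_{ij}=F_{ih}$. Since $n\ge3$, these identities connect all ordered pairs. So all the $F_{ij}$ coincide, and Bohnenblust's theorem applies.

The second inequality of part 2 is proved in Appendix A.1. □

The constants in part 2 do not depend on $n$. We have not optimized them. For the objectives in the next section, the ratio and the distance are equal.

# 3 Applications to specific objectives

## 3.1 Min-max over teams

We first settle the objective of Example 1.

**Theorem 9** *Divide the agents into $g$ teams $T_1,\dots,T_g$ of $s$ agents each, and let $N(u)=\max_r\sum_{i\in T_r}|u_i|$. Then $\rho(N)=\Delta(N)=\min\{g,s\}$.*

PROOF. Let $k=\min\{g,s\}$. We have $N(u)\le s\|u\|_\infty\le sN(u)$ and $N(u)\le\|u\|_1\le gN(u)$, so $\Delta(N)\le k$. It remains to find an $\alpha$-growing sequence for each $1\le\alpha<k$.

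Take $k$ agents from each of $k$ teams, and arrange them in a square whose rows correspond to the teams. Number the rows and columns modulo $k$. Choose $\beta>1$ with $\alpha\beta^k\le k$. The vector $u^0$ is one on the square and zero elsewhere. In step $\ell=1,2,\dots$ we obtain $u^\ell$ as follows:

> Set every entry of column $\ell$ to $\beta^\ell$, and set the other entries of row $\ell$ to zero.

We claim that, just before step $\ell$, every entry of row $\ell$ is at least $\beta^{\ell-k}$. For $\ell\le k$, this row has never been cleared, so its entries are at least one. For $\ell>k$, its entry in column $j$ was set to $\beta^{\ell'}$ in the step $\ell'\in\{\ell-k,\dots,\ell-1\}$ with $\ell'\equiv j \pmod k$. No step strictly between $\ell'$ and $\ell$ touches this entry. The claim follows.

Let $S$ be the union of row $\ell$ and column $\ell$. The vector $u^\ell_S$ has one nonzero entry in each row. Hence
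$$N(u^{\ell-1}_S)\ge k\beta^{\ell-k}\ge\alpha\beta^\ell=\alpha N(u^\ell_S),$$
and every step is an $\alpha$-exchange. Since $N(u^\ell)\ge\beta^\ell$, a long enough initial part of the sequence is $\alpha$-growing. □

These objectives are the hardest ones, up to rounding.

**Corollary 10** *The supremum of $\rho(N)$ over all monotone norms on $\mathbb R^n$ lies between $\lfloor\sqrt n\rfloor$ and $\sqrt n$.*

PROOF. For the lower bound, use the sequence above with $g=s=\lfloor\sqrt n\rfloor$, and put each remaining agent in a team of her own.

For the upper bound, let $B$ be the unit ball of $N$. By John's theorem [Joh48], $B$ contains a unique ellipsoid $E$ of maximum volume, and $B\subseteq\sqrt n\,E$. By uniqueness, $E$ is invariant under changing the sign of any coordinate. It is thus the unit ball of a weighted $\ell_2$ norm, and $\Delta(N)\le\sqrt n$. □

## 3.2 Symmetric norms

A *symmetric norm* is a monotone norm on the finitely supported sequences that is invariant under permutations of the coordinates. It defines an objective for any number of agents. An example is $\mathrm{Top}_k$, the sum of the $k$ largest absolute values.

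Let $\Delta^*(N)$ be the infimum of the $D$ such that $N(u)\le\lambda\|u\|_p\le D\cdot N(u)$ for all $u$, for some $p\in[1,\infty]$ and some scalar $\lambda>0$. It is infinite if there is no such $D$.

**Theorem 11** *Let $N$ be a symmetric norm. The supremum, over all problems with any number of agents, of the best ratio of a truthful algorithm equals $\Delta^*(N)$. The same holds for agents without capacities.*

Call a sequence of exchanges *fresh* if, in each step, the nonzero entries of $u^{\ell+1}_S$ lie on coordinates that are zero in all of $u^0,\dots,u^\ell$. In a fresh sequence, every coordinate $i$ that is used has a constant value $a_i>0$ on an interval $I_i$ of indices, and is zero outside it. The support of $u^\ell_S$ consists of the coordinates whose intervals end at $\ell$. The support of $u^{\ell+1}_S$ consists of those whose intervals start at $\ell+1$.

**Lemma 12** *If $N$ is symmetric and $1\le\alpha<\Delta^*(N)$, then $N$ has a fresh $\alpha$-growing sequence.*

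PROOF. We regard a vector as the multiset of its nonzero entries. Unused coordinates are always available, so a fresh exchange can replace any nonempty sub-multiset $u$ by any $v$ with $\alpha N(v)\le N(u)$. Suppose that no fresh sequence is $\alpha$-growing. We show that $\Delta^*(N)\le\alpha$.

Write $u\otimes z$ for the multiset of all products $u_iz_j$. Let $u,v\ge0$ be nonzero, with $\alpha N(v)\le N(u)$. For any $z\ge0$, we can pass from $u\otimes z$ to $v\otimes z$ by replacing each copy $z_ju$ with $z_jv$. Doing this for one factor at a time leads from $u^{\otimes r}$ to $v^{\otimes r}$. By our assumption,
$$N(v\otimes z)\le\alpha N(u\otimes z)\qquad\text{and}\qquad N(v^{\otimes r})\le\alpha N(u^{\otimes r})\quad\text{for all }r\ge1.\tag{4}$$

We first find $p$. Let $\mathbf 1_m$ consist of $m$ ones, let $\varphi(m)=N(\mathbf 1_m)$, and scale $N$ so that $\varphi(1)=1$. Taking $u=\varphi(m)\mathbf 1_1$, $v=\mathbf 1_m/\alpha$ and $z=\mathbf 1_{m'}$ in (4) gives
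$$\varphi(mm')\le\alpha^2\varphi(m)\varphi(m').$$
Thus $j\mapsto\log_2(\alpha^2\varphi(2^j))$ is subadditive. By Fekete's lemma, $j^{-1}\log_2\varphi(2^j)$ has a limit $\theta$, which lies in $[0,1]$ because $1\le\varphi(m)\le m$. Since $\varphi$ is nondecreasing, for each $\eta>0$ there is a constant $C$ such that
$$C^{-1}m^{\theta-\eta}\le\varphi(m)\le Cm^{\theta+\eta}\qquad\text{for all }m.\tag{5}$$
Let $p=1/\theta$, with $p=\infty$ if $\theta=0$.

Next we show that every nonzero $u\ge0$ satisfies
$$\lim_{r\to\infty}N(u^{\otimes r})^{1/r}=\|u\|_p.\tag{6}$$
Let $u$ have $d$ nonzero entries. Then $u^{\otimes r}$ takes at most $(r+1)^d$ distinct nonzero values, and each value $h$ occurs $m_h\le d^r$ times. By monotonicity and the triangle inequality, $N(u^{\otimes r})$ lies between $\max_hh\,\varphi(m_h)$ and $(r+1)^d$ times this maximum. Likewise, $\|u\|_p^r=\|u^{\otimes r}\|_p$ lies between $\max_hh\,m_h^\theta$ and $(r+1)^d$ times that maximum. By (5), the two quantities are within a factor $C(r+1)^dd^{\eta r}$ of each other. Taking $r$-th roots, then $r\to\infty$, and then $\eta\to0$ proves (6).

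By (4) and (6), $\alpha N(v)\le N(u)$ implies $\|v\|_p\le\|u\|_p$. For arbitrary nonzero $u,v\ge0$, apply this to $u$ and $\frac{N(u)}{\alpha N(v)}\,v$. We get
$$\frac{\|v\|_p}{N(v)}\le\alpha\,\frac{\|u\|_p}{N(u)},$$
so $\Delta^*(N)\le\alpha$. □

PROOF OF THEOREM 11. Theorem 4 gives the upper bound in both settings. With private capacities, Lemmas 12 and 6 give the lower bound.

Without capacities, take a fresh $\alpha$-growing sequence and the problem in the proof of Lemma 6. Start with all types equal to one. As before, we may assume that the algorithm does not choose solution $L$. Repeat the following for as long as possible: if $\ell$ is the current solution and some agent $i$ of type one has $\ell,\ell+1\in I_i$, lower her type to $\epsilon$. Her work cannot decrease, by Fact 3 with infinite capacities. So the new solution lies in $I_i$ and has index at most $\ell$.

Let $\ell<L$ be the final solution. All agents with $\ell,\ell+1\in I_i$ now have type $\epsilon$. The index never increased, so the interval of every lowered agent contains an index larger than $\ell$. Hence the agents whose intervals end at $\ell$ still have type one. The ratio is again at least (3). As $\epsilon\to0$, this tends to $\alpha/\gamma$ for each of the finitely many possible $\ell$. □

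For two standard compromises between the maximum and the sum, the best guarantee is thus obtained by ignoring the compromise.

**Corollary 13** *Over all problems with any number of agents, the best truthful ratio for $\mathrm{Top}_k$ is $k$, and it is attained by minimizing the largest cost. For $(1-\mu)\|u\|_\infty+\mu\|u\|_1$ with $0<\mu\le1$, it is $1/\mu$, and it is attained by minimizing the total cost.*

PROOF. The vectors $\mathbf 1_m$ show that the distance is finite only for $p=\infty$ in the first case, and only for $p=1$ in the second. The quotient $\mathrm{Top}_k(u)/\|u\|_\infty$ has minimum $1$ and maximum $k$. The quotient of the second norm by $\|u\|_1$ has infimum $\mu$ and maximum $1$. □

Lemma 12 may use very many agents. The next result shows that the loss can also be polynomial in their number.

**Theorem 14** *For $n=k^2$ agents, both $\mathrm{Top}_k$ and $M(u)=\max\{\|u\|_\infty,\|u\|_1/k\}$ have truthful ratio exactly $n^{1/4}$.*

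PROOF. We have $\|u\|_1\le k\|u\|_2$ and $\|u\|_2^2\le\|u\|_\infty\|u\|_1$. Hence $M(u)\le\|u\|_2\le\sqrt k\,M(u)$. Since $\mathrm{Top}_k$ is the dual norm of $M$, both norms have distance at most $\sqrt k$.

Arrange the agents in a $k\times k$ square and use the rows as blocks in Corollary 7. Let $y$ be the indicator vector of the square, and $z$ that of one column. Under $M$, every row of $y$ and of $z$ has norm $1$, while $M(y)=k$ and $M(z)=1$. Under $\mathrm{Top}_k$, every row of $kz$ and of $y$ has norm $k$, while $\mathrm{Top}_k(kz)=k^2$ and $\mathrm{Top}_k(y)=k$. In both cases $\rho^2\ge k$. □

# 4 Scheduling domains

## 4.1 Related machines with restricted assignment

The solutions in Lemma 6 were chosen freely. We now obtain the bound of Theorem 11 from scheduling instances. Each job has a public size and a public set of machines that may process it. Each machine is an agent, and her work is the total size of her jobs.

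**Theorem 15** *Let $N$ be a symmetric norm. For related machines with restricted assignment and private capacities, the supremum over all instances of the best ratio of a truthful algorithm equals $\Delta^*(N)$.*

PROOF. Theorem 4 gives the upper bound. For $1\le\alpha<\Delta^*(N)$, take a fresh $\alpha$-growing sequence $u^0,\dots,u^L$, scaled so that all its values $a_i$ are at most one. Fix $\delta\in(0,1)$ and numbers
$$1+\delta\ge\sigma_0>\sigma_1>\dots>\sigma_L\ge1.$$
We construct an instance on which every truthful algorithm has ratio at least $\alpha/(1+\delta)$.

There is a *main* machine for each coordinate used by the sequence. There are also two *guards* and $L+1$ *stores*, numbered $0,\dots,L$. For each $\ell$, *group* $\ell$ consists of the following jobs:

- one job of size $\sigma_\ell$ for each main machine $i$ with $\ell\in I_i$;
- one job of size $\sigma_\ell$ for the first guard;
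- one job of size $\sigma_{L-\ell}$ for the second guard.

Each of these jobs may run on the machine named or on store $\ell$. Finally, one *large* job may run on any store. Its size $Q$ is at least the total size of every group.

Let $\epsilon<\min\{1/2,\min_ia_i\}$. Initially, main machine $i$ bids $(a_i,\sigma_0)$, the guards bid $(\epsilon,\sigma_0)$, and the stores bid $(\epsilon,Q)$. Capacities will only decrease. Since $\sigma_0<2$, each main machine and each guard holds at most one job.

In a feasible schedule, the large job fills some store $\ell$. We call $\ell$ the *index* of the schedule. All jobs of group $\ell$ must then be on their named machines. In particular, the work of either guard determines the index. Let $Y_\ell$ be the schedule of index $\ell$ in which every other group stays on its store.

Suppose that the algorithm initially chooses index $L$. Its objective value is then at least $N(u^L)>\alpha N(u^0)$, while that of $Y_0$ is at most $(1+\delta)N(u^0)+O(\epsilon)$. Here and below, the hidden constant depends only on the instance.

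Otherwise the algorithm chooses an index $\ell<L$. We change the bids in three stages.

1. Lock the first guard at type $\epsilon/2$. The index remains $\ell$, and all smaller indices become infeasible.
2. Change the bid of the second guard to $(2\epsilon,\sigma_{L-\ell-1})$. Only the indices $\ell$ and $\ell+1$ remain feasible. By Fact 3 her work cannot increase, so the index remains $\ell$.
3. One at a time, lock at type $\epsilon$ the main machines with $\ell,\ell+1\in I_i$. Each keeps work $\sigma_\ell$, whereas index $\ell+1$ would give her $\sigma_{\ell+1}$. So the index remains $\ell$.

Let $S$ be the set of the exchange from $u^\ell$ to $u^{\ell+1}$. For the final bids, the algorithm's value is at least $N(u^\ell_S)$. The schedule $Y_{\ell+1}$ is feasible, and its value is at most $(1+\delta)N(u^\ell_S)/\alpha+O(\epsilon)$. In either case, letting $\epsilon\to0$ gives the claimed ratio. □

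**Remark 16** Theorem 15 uses the restricted assignment. We leave open the ratio for related machines on which every job may run anywhere. Our proofs also rely on small differences between amounts of work. They do not cover randomized mechanisms, or mechanisms that may add dummy work to hide these differences.

## 4.2 Limitations of greedy-like algorithms

We return to the makespan on $n\ge2$ related machines, with no assignment restrictions. Without capacities, Kovács [Kov05] obtained a truthful 3-approximation from the greedy LPT rule. One natural adaptation of it to capacities is not truthful [APP09, Theorem 17]. Locking shows that no adaptation of the same form can succeed.

Call an algorithm *greedy-like* if it takes the jobs in decreasing order of size and places each job using only the bids and the jobs seen so far. At the end it may move jobs between machines whose reported types differ by a factor of at most two. This allows for rearranging the jobs among machines of equal rounded speed. Such an algorithm may get stuck when the capacities are tight, so we require a feasible output only when some reported capacity is infinite.

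**Theorem 17** *Suppose that a greedy-like algorithm is truthful with private capacities for every list of jobs, and has a finite ratio on lists of one job. Then its ratio for the makespan is at least $n$, even when all machines bid $(1,\infty)$.*

PROOF. Fix $\delta\in(0,1)$. Take $q$ jobs with sizes in $[1,1+\delta]$ such that different subsets have different total sizes. Let all machines bid $(1,\infty)$.

Suppose that some machine gets at least two jobs, but not the largest job. Lock her at type $\epsilon<1/2$. She keeps her work, and hence her set of jobs. So the largest job ends on a machine of type one. It was also first placed on such a machine, since no job can be moved to or from the locked machine.

Now keep these bids and present only the largest job. It is placed in the same way, and again ends on a machine of type one. But it fits on the locked machine, whose capacity is at least two. The ratio on this list is $1/\epsilon$, which is a contradiction for small $\epsilon$.

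Hence the machine with the largest job gets at least $q-n+1$ jobs. The optimal makespan is at most $(1+\delta)\lceil q/n\rceil$. Let $q\to\infty$ and $\delta\to0$. □

# A Postponed proofs

## A.1 Proof of Theorem 8, part 2

The case $n=1$ is trivial. Let $n\ge2$ and $K=\rho(N)^2$, and recall that $N(e_i)=1$ for all $i$. We show that $\Delta(N)\le144K^{16}$. Write $\mathbf 1_U$ for the indicator vector of a set $U$.

**Indicator vectors.** Let $f(m)$ and $F(m)$ be the smallest and largest values of $N(\mathbf 1_U)$ over the sets with $|U|=m$. Both functions are nondecreasing. Given two sets $U,V$ of size $m$, take as blocks the singletons of $U\cap V$ and the pairs of a matching between $U\setminus V$ and $V\setminus U$. Corollary 7 gives
$$F(m)\le Kf(m).\tag{7}$$

For $ab\le n$, divide a set of size $ab$ into $a$ blocks of size $b$, and let $R$ contain one element of each block. Comparing the indicator vector of the set with $F(b)\mathbf 1_R$ and with $f(b)\mathbf 1_R$ gives
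$$F(ab)\le KF(a)F(b)\qquad\text{and}\qquad f(ab)\ge f(a)f(b)/K.$$
Let $\psi=\sqrt{fF}$. By (7), both $f$ and $F$ are within a factor $K^{1/2}$ of $\psi$. So $\psi(ab)$ is within a factor $K^2$ of $\psi(a)\psi(b)$.

Let $d=\lfloor\log_2n\rfloor$ and $\theta=d^{-1}\log_2\psi(2^d)\in[0,1]$. For $0\le j\le d$, let $h(j)=\log_2\psi(2^j)-\theta j$. Then $h(0)=h(d)=0$, and
$$|h(i+j)-h(i)-h(j)|\le\kappa:=2\log_2K\qquad\text{whenever }i+j\le d.$$
Let $H$ be the maximum of $|h(j)|$, and let $H'$ be its maximum over $j\le d/2$. Taking $i=d-j$ shows that $H\le H'+\kappa$. Taking $i=j$ shows that $2H'\le H+\kappa$. Hence $H\le3\kappa$, that is, $\psi(2^j)$ is within a factor $K^6$ of $2^{\theta j}$.

For $2^j\le m<2^{j+1}$ and $m\le n$, we have $f(m)\ge f(2^j)$ and $F(m)\le2F(2^j)$. With $C=2K^{13/2}$, it follows that
$$m^\theta/C\le f(m)\le F(m)\le Cm^\theta\qquad\text{for all }m\le n.\tag{8}$$
If $\theta=0$, then $\|u\|_\infty\le N(u)\le C\|u\|_\infty$, and we are done. Otherwise let $p=1/\theta$ and $A=n^{-\theta}F(n)$.

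**Sparse vectors.** Let $u\ge0$ have $\|u\|_p=1$ and at most $n/2$ nonzero entries.

For an upper bound, put $m_i=\lceil u_i^pn/2\rceil$. These numbers sum to at most $n$. So the coordinates $i$ in the support of $u$ have disjoint blocks $S_i\ni i$ of sizes $m_i$. Let $v$ equal $C(2/n)^\theta$ on their union and zero elsewhere. By (8), $N(v_{S_i})\ge u_i$. Corollary 7 gives
$$N(u)\le KN(v)\le2KCA.$$

For a lower bound, put $m_i=\lfloor u_i^pn\rfloor$. Their sum $m$ lies between $n/2$ and $n$. Set to zero the entries of $u$ with $m_i=0$, which does not increase $N(u)$. For the other coordinates choose disjoint blocks $S_i\ni i$ of sizes $m_i$. Let $v$ equal $n^{-\theta}/C$ on their union and zero elsewhere. By (8), $N(v_{S_i})\le u_i$. Two sets of size $m$ can cover all coordinates, so $f(m)\ge F(m)/K\ge F(n)/(2K)$. Corollary 7 gives
$$N(u)\ge\frac{N(v)}K\ge\frac A{2K^2C}.$$

**Arbitrary vectors.** Every vector $u$ is the sum of three vectors with disjoint supports of size at most $n/2$. Each of them has $\ell_p$ norm at most $\|u\|_p$, and one of them has $\ell_p$ norm at least $\|u\|_p/3$. Therefore
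$$\frac A{6K^2C}\,\|u\|_p\le N(u)\le6KCA\,\|u\|_p.$$
We conclude that $\Delta(N)\le36K^3C^2=144K^{16}=144\,\rho(N)^{32}$. □
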